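# Prediction of locally stationary functional time series: when does the local Kolmogorov formula hold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth, nondegenerate locally stationary time series in finite dimension, the one-step prediction error is asymptotically that of its stationary approximation. It is therefore determined by the time-varying spectral density. We show that this fails on the function space. We construct a process with an infinitely differentiable transfer operator whose stationary approximations are all i.i.d. Gaussian with one common law, although any two of its curves determine all the others. More generally, for every regular time-varying spectral density operator, a generic smooth process with that spectrum is deterministic. We then find the exact level of measurement noise that restores the classical formula. For exact nondegenerate transfer operators of Hölder class $\alpha$, this level is $T^{1/2-\alpha}$ for $1/2<\alpha<1$, $(T^{-1}\log T)^{1/2}$ for $\alpha=1$, and $T^{-\alpha/2}$ for $\alpha>1$. Without noise, the formula holds if the whitened transfer operator is Hölder continuous of order $\alpha>1/2$. The exponent $1/2$ is sharp already in dimension two.

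## 1. Introduction

A functional time series is a sequence of random curves, and forecasting the next curve is one of the basic tasks in its analysis. For stationary series there is an extensive theory (Bosq, 2000; Aue et al., 2015). When the dynamics change slowly, the usual practice is to forecast as if the dynamics were frozen at their present state.

For scalar series this practice is justified by the *local Kolmogorov formula* of Dahlhaus (1996). If the transfer function is differentiable and bounded away from zero, then the prediction error given the whole past converges to the innovation variance of the frozen process. Roueff and Sánchez-Pérez (2018) study predictors of fixed order. Quantitative approximations of the full predictor or of the inverse covariance are given by Ding and Zhou (2023), Krampe and Subba Rao (2024) and Ding et al. (2026), in finite dimension and under Lipschitz dependence on time and decay of the covariances.

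Local stationarity on the function space was introduced by van Delft and Eichler (2018). They showed that a transfer operator that is Hölder continuous of order $\alpha>1/2$ yields a unique time-varying spectral density operator $\mathcal F_{u,\omega}$, which describes the limiting second-order structure. They left prediction for future work. Forecasts in this setting have since been proposed by Kurisu (2021) and by Cui and Zhou (2023). The latter prove asymptotic optimality of an autoregressive forecast under positivity, decay and smoothness conditions on the *standardized* scores, imposed uniformly in the truncation level.

It does not seem to have been asked whether $\mathcal F_{u,\omega}$ determines the prediction error at all. We show that it does not, and that no smoothness of the transfer operator or regularity of the spectrum repairs this. The reason is that coordinates of small variance may change rapidly in time without affecting smoothness, and a predictor may amplify them. Delaigle and Hall (2012) found a related effect of small eigenvalues in classification. In our case the information that makes prediction possible is absent from every stationary approximation. We also determine how much amplification is needed to extract it, or equivalently how much measurement noise destroys it.

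Section 2 introduces the setting. Section 3 gives an explicit locally white process that is deterministic, and Section 4 shows that this behavior is generic. Section 5 contains the positive results and their sharpness. Longer proofs are in Appendix A, and the operator estimates they use are in Appendix B.

## 2. Prediction under local stationarity

### 2.1. Notation and terminology

Let $H=L^2([0,1])$, with complexification $H_{\mathbb C}$. Only the Hilbert space structure is used. We write $\|\cdot\|$ for norms of vectors, $\|\cdot\|_p$ for the norm of the Schatten class $S_p$, and $A^\dagger$ for the adjoint. We put $(a\otimes b)z=\langle z,b\rangle a$. The letter $c$ denotes constants that may change from line to line.

A *symbol* is a norm-continuous map $(u,\omega)\mapsto W_{u,\omega}\in S_\infty(H_{\mathbb C})$, $u\in[0,1]$, that is $2\pi$-periodic in $\omega$ and satisfies $W_{u,-\omega}=\overline{W_{u,\omega}}$. Put $|W|_0=\sup_{u,\omega}\|W_{u,\omega}\|_\infty$. A symbol is of class $C^\alpha$ if its partial derivatives of order $\lceil\alpha\rceil-1$ exist and are Hölder continuous of order $\alpha-\lceil\alpha\rceil+1$ in operator norm. The corresponding norm is $|W|_\alpha$. In particular, $C^1$ means Lipschitz.

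Let $\xi_r$, $r\in\mathbb Z$, be independent standard cylindrical Gaussian variables on $H$, and let $\mathcal G$ be the closed span of the variables $\langle\xi_r,e\rangle$, $e\in H$. We embed $\mathcal G$ isometrically in $L^2([-\pi,\pi],d\omega/2\pi;H_{\mathbb C})$ by
$$\langle\xi_r,e\rangle\longmapsto e^{-ir\omega}e. \tag{2.1}$$

### 2.2. Assumptions

The first two assumptions are those of van Delft and Eichler (2018), with Gaussian noise.

**(A1)** The $H$-valued process is $X_{t,T}=\int_{-\pi}^{\pi}e^{i\omega t}\mathcal A^{(T)}_{t,\omega}\,dZ_\omega$, $1\le t\le T$. Here $Z$ is the increment process of $\varepsilon_t=C_\varepsilon^{1/2}\xi_t$, and $C_\varepsilon$ is positive and trace-class.

**(A2)** There is a symbol $\mathcal A$ with $\sup_{t,\omega}\|\mathcal A^{(T)}_{t,\omega}-\mathcal A_{t/T,\omega}\|_\infty=O(1/T)$.

We call the process *exact* if $\mathcal A^{(T)}_{t,\omega}=\mathcal A_{t/T,\omega}$. Put $\Phi=\mathcal A\,C_\varepsilon^{1/2}$. The *frozen processes* and the time-varying spectral density operator are
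$$X^{(u)}_t=\int_{-\pi}^{\pi}e^{i\omega t}\mathcal A_{u,\omega}\,dZ_\omega,\qquad \mathcal F_{u,\omega}=\frac1{2\pi}\Phi_{u,\omega}\Phi_{u,\omega}^\dagger .$$
For an exact process, (2.1) maps $\langle X_{t,T},x\rangle$ to $e^{-it\omega}\Phi_{t/T,\omega}^\dagger x$.

Since $\mathcal F_{u,\omega}$ is compact, nondegeneracy has to be measured relative to a positive, injective, trace-class operator $C=\sum_k\lambda_k\,\phi_k\otimes\phi_k$, where $\lambda_1\ge\lambda_2\ge\cdots$.

**(N)** *Nondegenerate spectrum.* For some such $C$ and some $0<m\le M$, we have $mC\le2\pi\mathcal F_{u,\omega}\le MC$ for all $u,\omega$.

**(R)** *Regular spectrum.* For some such $C$, we have $2\pi\mathcal F_{u,\omega}=C^{1/2}G_{u,\omega}C^{1/2}$, where $G$ is a $C^\infty$ symbol with $G\ge mI$ and $m>0$.

### 2.3. The local Kolmogorov formula

For $\delta\ge0$, define the prediction error operator $\Sigma^\delta_{t,T}$ by
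$$\langle\Sigma^\delta_{t,T}x,x\rangle=\inf_{\psi_1,\dots,\psi_{t-1}\in H}\Big\{E\Big(\langle X_{t,T},x\rangle-\sum_{s<t}\langle X_{s,T},\psi_s\rangle\Big)^2+\delta^2\sum_{s<t}\|\psi_s\|^2\Big\}. \tag{2.2}$$
This is the conditional covariance of $X_{t,T}$ when the earlier curves are observed with additive white noise of level $\delta$. One may also read $\delta^2$ as a ridge penalty. The case $\delta=0$ is ordinary prediction.

Let $\Sigma_u$ be the conditional covariance of $X_0^{(u)}$ given $X_s^{(u)}$, $s<0$. It depends only on $\mathcal F_{u,\cdot}$. Given $u\in(0,1]$ and $\delta_T\to0$, we say that the *local Kolmogorov formula* holds if
$$\big\|\Sigma^{\delta_T}_{\lfloor uT\rfloor,T}-\Sigma_u\big\|_1\to0. \tag{K}$$
One half of (K) is always true.

**Proposition 2.1.** *Suppose that (A1) and (A2) hold and that $\delta_T\to0$. Write $\Sigma_T=\Sigma^{\delta_T}_{\lfloor uT\rfloor,T}$. Then $\limsup\langle\Sigma_Tx,x\rangle\le\langle\Sigma_ux,x\rangle$ for all $x\in H$. Moreover, (K) holds if $\liminf\langle\Sigma_Tx,x\rangle\ge\langle\Sigma_ux,x\rangle$ for all $x\in H$.*

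*Proof.* Insert in (2.2) a fixed predictor with finitely many lags. By (A2) and continuity, its cost converges to its mean square error for the frozen process. This proves the first claim.

Under the second condition, $\Sigma_T\to\Sigma_u$ weakly. Let $P_n\uparrow I$ be projections of finite rank. Hölder's inequality for operators gives
$$\|\Sigma_T-P_n\Sigma_TP_n\|_1^2\le4\,E\|X_{\lfloor uT\rfloor,T}\|^2\;E\|(I-P_n)X_{\lfloor uT\rfloor,T}\|^2 .$$
The right side tends to zero as first $T\to\infty$ and then $n\to\infty$. ∎

The next lemma allows us to specify a smooth process through $\Phi$ alone.

**Lemma 2.2.** *Let $\Phi$ be a symbol that is $C^\infty$ as a map into $S_2$. Then $\Phi=\mathcal A\,C_\varepsilon^{1/2}$ for a positive, injective, trace-class $C_\varepsilon$ and a $C^\infty$ symbol $\mathcal A$.*

*Proof.* Extend $\Phi$ to a smooth function that is periodic in $u$. Expand it as $\sum_{n,j}\Phi_{nj}\,p_n(u)e^{-ij\omega}$, where $(p_n)$ is the real trigonometric basis. The numbers $b_{nj}=\|\Phi_{nj}\|_2$ decay faster than any power. Put
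$$C_\varepsilon=C_0+\sum_{b_{nj}>0}b_{nj}^{-1}\Phi_{nj}^\dagger\Phi_{nj},$$
where $C_0$ is any positive injective trace-class operator. Then $C_\varepsilon$ is trace-class and $\|\Phi_{nj}x\|\le b_{nj}^{1/2}\|C_\varepsilon^{1/2}x\|$. Hence $\Phi_{nj}=\mathcal A_{nj}C_\varepsilon^{1/2}$ with $\|\mathcal A_{nj}\|_\infty\le b_{nj}^{1/2}$. Take $\mathcal A=\sum\mathcal A_{nj}\,p_n(u)e^{-ij\omega}$. ∎

## 3. A locally white process that is deterministic

The process in the following theorem is exact, so it makes no use of the error term allowed in (A2).

**Theorem 3.1.** *For every positive, injective, trace-class operator $C$ there is an exact process with $\mathcal A\in C^\infty$ such that:*

1. *for every $u$, the curves $X_t^{(u)}$, $t\in\mathbb Z$, are i.i.d. $N(0,C)$;*
2. *for every $T$, the sequence $X_{1,T},\dots,X_{T,T}$ is strictly stationary;*
3. *for every $T$ and all $s\ne s'$, the coordinates of $X_{s,T}$ and $X_{s',T}$ span a dense subspace of $\mathcal G$.*

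*In particular, $\mathcal F_{u,\omega}=C/2\pi$ and $\Sigma_u=C$, while $\Sigma^0_{t,T}=0$ for all $3\le t\le T$.*

We use Beurling's gap theorem (Koosis, 1988, Chapter VII). Let $\mu$ be a finite complex measure on $\mathbb R$ that has no mass on intervals $(a_n,b_n)$, where $0<a_1<b_1<a_2<\cdots$ and $\sum_n((b_n-a_n)/a_n)^2=\infty$. The theorem states that if $\hat\mu$ vanishes on an interval, then $\mu=0$.

*Proof.* Regard $\mathcal K=L^2(\mathbb R;\mathbb C)$ as a real Hilbert space with inner product $\operatorname{Re}\int f\bar g$. Through an isometry we may assume that the $\xi_r$ act on $\mathcal K$. Let $U_u=e^{iu\Delta}$ be the Schrödinger group, which is an orthogonal group on $\mathcal K$. Partition $\mathbb N$ into infinite sets $N_j$, $j\in\mathbb Z$, and put $E_j=\bigcup_{n\in N_j}(2^n,2^{n+1})$. We claim that, for all $j,j'$ and $h\ne0$,
$$f=0\text{ on }E_j\quad\text{and}\quad U_hf=0\text{ on }E_{j'}\qquad\Longrightarrow\qquad f=0. \tag{3.1}$$
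Indeed, $|U_hf(y)|$ is a constant multiple of $|\hat g(y/2h)|$, where $g(x)=e^{ix^2/4h}f(x)$. So $\hat g$ vanishes on an interval. For small $\eta>0$, the function $g(x)\sin(\eta x)/x$ is integrable and vanishes on $E_j$, and its Fourier transform still vanishes on an interval. It is zero by the gap theorem.

For each $j$, choose an orthonormal basis of the real space $L^2(E_j;\mathbb C)$ that consists of smooth, compactly supported functions. List all these functions as $g_1,g_2,\dots$, with $g_n$ supported in $E_{j(n)}$. Since $\lambda_k\to0$, there are $k_1<k_2<\cdots$ with
$$\lambda_{k_n}^{1/2}\,(1+|j(n)|)^n\max_{a\le n}\|\Delta^ag_n\|\le2^{-n}.$$
Put $e_{k_n}=g_n$ and $d_{k_n}=j(n)$. For all other $k$, put $e_k=g_0(\cdot+k)$ and $d_k=0$, where $g_0\in C_c^\infty(0,1)$ has unit norm. The $e_k$ are orthonormal. Define
$$X_{t,T}=\sum_k\lambda_k^{1/2}\,\langle\xi_{t-d_k},U_{t/T}e_k\rangle\,\phi_k. \tag{3.2}$$
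This corresponds to $\Phi_{u,\omega}=\sum_k\lambda_k^{1/2}e^{-id_k\omega}\,\phi_k\otimes U_ue_k$. We have $\sum_k\lambda_k(1+|d_k|)^{2b}\|\Delta^ae_k\|^2<\infty$ for all $a$ and $b$. Hence $\Phi$ is $C^\infty$ in $S_2$, and Lemma 2.2 applies.

For fixed $u$, the variables $\langle\xi_{t-d_k},U_ue_k\rangle$ are orthonormal as $(t,k)$ varies. This proves statement 1. In (3.2), the standardized scores with indices $(s,k)$ and $(t,l)$ have covariance $1\{t-s=d_l-d_k\}\langle e_k,U_{(t-s)/T}e_l\rangle$. This proves statement 2.

Finally, fix $r\in\mathbb Z$. The closed span of the coordinates of $X_{s,T}$ contains $\langle\xi_r,U_{s/T}g\rangle$ for every $g\in L^2(E_{s-r})$, and similarly for $s'$. By (3.1), the subspace $U_{s/T}L^2(E_{s-r})+U_{s'/T}L^2(E_{s'-r})$ has trivial orthogonal complement. So the two curves determine all coordinates of $\xi_r$. ∎

**Remark 3.2.** Long or noncausal filters are not the cause. Use only $E_0$ and $E_1$, choose the $k_n$ so that also $\sum_n\lambda_{k_n}<\epsilon$, and put $d_k=2$ for all other $k$. Then (3.2) is a causal moving average of order two that satisfies statements 1 and 2. The curves $X_{t-2,T}$ and $X_{t-1,T}$ determine $\xi_{t-2}$, so $\operatorname{tr}\Sigma^0_{t,T}<\epsilon$ for all $3\le t\le T$.

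## 4. Processes with a prescribed time-varying spectral density operator

The example is typical in the sense of Baire. Fix $\mathcal F$ satisfying (R). Let $\mathfrak X_{\mathcal F}$ be the set of symbols $\Phi$ that are $C^\infty$ in $S_2$ and satisfy $\Phi\Phi^\dagger=2\pi\mathcal F$. With the topology of uniform convergence of each derivative in $S_2$, it is a closed subset of a Fréchet space. By Lemma 2.2, its elements are precisely the exact processes with $\mathcal A\in C^\infty$ and spectrum $\mathcal F$.

By uniform continuity, there is $T_0\ge3$ such that
$$G_{u,\omega}\le\tfrac32\,G_{v,\omega}\qquad\text{whenever }|u-v|\le2/T_0. \tag{4.1}$$

**Theorem 4.1.** *Suppose that (R) holds. There is a dense $G_\delta$ subset of $\mathfrak X_{\mathcal F}$ on which, for every $T\ge T_0$, the coordinates of any three consecutive curves span a dense subspace of $\mathcal G$. On this set, $\Sigma^0_{t,T}=0$ for all $T\ge T_0$ and $4\le t\le T$.*

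The proof is in Appendix A.1. We first alter one coordinate of very small variance so that its values at three consecutive times almost sum to zero. A small rotation of the noise then makes this sum almost proportional to a prescribed variable. Neither change affects $\mathcal F$.

The space $\mathfrak X_{\mathcal F}$ also contains $C^{1/2}G^{1/2}$. By Theorem 5.1 below, this process satisfies (K), with $\Sigma_u\ge mC$. Thus no regular time-varying spectral density operator determines the limiting prediction error.

## 5. Validity of the local Kolmogorov formula

### 5.1. Observations without noise

The formula is restored if smoothness is imposed after whitening.

**Theorem 5.1.** *Let the process be exact with $\Phi=C^{1/2}W$, where $W$ is a symbol of class $C^\alpha$ and $WW^\dagger\ge mI$ for some $m>0$. If $\alpha>1/2$, then (K) holds for every $u\in(0,1]$ and every $\delta_T\to0$, including $\delta_T=0$. If $\alpha=1/2$, then (K) can fail with $\delta_T=0$, even when $H$ is replaced by $\mathbb R^2$.*

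The proof applies equally in finite dimension. There the hypothesis says only that the transfer function is Hölder continuous of order $\alpha>1/2$ and that the spectral density matrix is positive definite. For exact processes, this weakens the differentiability and Lipschitz conditions of the results cited in the introduction to the best possible Hölder condition, although it gives no rate.

It follows that any fixed finite set of scores in (3.2) is asymptotically unpredictable from its own past. The limits in sample size and in dimension do not commute.

### 5.2. Observations with noise

For $\alpha>1/2$, put
$$r_T=\Big(\sum_{q=1}^T(qT)^{-\alpha}\Big)^{1/2}\asymp\begin{cases}T^{1/2-\alpha},&1/2<\alpha<1,\\ (T^{-1}\log T)^{1/2},&\alpha=1,\\ T^{-\alpha/2},&\alpha>1.\end{cases}$$

**Theorem 5.2.** *Let $\alpha>1/2$ and $0\le\delta_T\to0$.*

*(i) Formula (K) holds at every $u\in(0,1]$ for every process satisfying (A1), (A2) and $\mathcal A\in C^\alpha$ if and only if*
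$$\delta_T/\max(r_T,T^{-1/2})\to\infty .$$

*(ii) Formula (K) holds at every $u\in(0,1]$ for every exact process satisfying (N) and $\mathcal A\in C^\alpha$ if and only if*
$$\delta_T/r_T\to\infty .$$

Part (i) requires no nondegeneracy. Neither part requires a rate of decay of the eigenvalues. The exponent in $r_T$ tends to zero as $\alpha\downarrow1/2$, the boundary of the class in which van Delft and Eichler (2018) prove uniqueness of $\mathcal F$.

By (2.2), part (ii) also has a consequence for noise-free data. A linear predictor that improves on the frozen error by a fixed margin must have coefficients of $\ell^2$-norm at least of order $1/r_T$.

The examples that prove necessity fail at a single time $u$. For $\alpha\ge1$, the next result shows that, up to logarithmic factors, the same threshold is needed at all times and for spectra that do not vary.

**Proposition 5.3.** *For each $\alpha\ge1$ there is an exact process with $\mathcal A\in C^\alpha$, whose spectrum satisfies (R) and does not depend on $u$, such that (K) fails at every $u\in(0,1]$ whenever $\delta_T=o(T^{-\alpha/2}/\log^2T)$.*

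**Remark 5.4.** For $\alpha>2$, condition (N) cannot be dropped from part (ii). Let $\zeta$ and $\zeta'$ be independent standard Gaussian white noises, and put
$$X_{t,T}=\big(\zeta_t,\ \ \zeta'_t+\tfrac tT\zeta_{t+2},\ \ \zeta'_{t-1}+\tfrac tT\zeta_{t+1}\big).$$
The frozen prediction error of the first coordinate is $1/(1+u^2)$. However, the third coordinate at time $t-1$ minus the second at time $t-2$ equals $\zeta_t/T$. So (K) fails whenever $\delta_T=o(1/T)$.

## 6. Concluding remarks

On the function space, the time-varying spectral density operator gives only an upper bound for the limiting prediction error. For a regular spectrum the bound is attained by one smooth process, while a generic smooth process has error zero. Optimality of locally stationary forecasts therefore needs an additional hypothesis. Theorems 5.1 and 5.2 provide two sharp ones: smoothness after whitening, and a minimal amount of noise or regularization.

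One case is not settled here. For exact processes with $\alpha>1$ and without (N), the threshold is at most $T^{-1/2}$ and at least $\max(T^{-\alpha/2},T^{-1})$. We have not determined it.

## Appendix A. Proofs

### A.1. Proofs of Section 4

*Proof of Theorem 4.1.* Fix an orthonormal basis $(e_l)$ of $H$. Let $T\ge T_0$, $1\le s\le T-2$, $\epsilon>0$ and $v(\omega)=e^{-ir\omega}e_l$. Put $u_j=(s+j)/T$ for $j=0,1,2$. Let $\mathcal O$ be the set of $\Phi\in\mathfrak X_{\mathcal F}$ for which there are $x_0,x_1,x_2\in H$ with
$$\Big\|v-\sum_{j=0}^2e^{-i(s+j)\omega}\Phi_{u_j,\omega}^\dagger x_j\Big\|<\epsilon .$$
This set is open. There are countably many such sets with rational $\epsilon$, so by Baire's theorem it suffices to show that $\mathcal O$ is dense.

Fix $\Phi\in\mathfrak X_{\mathcal F}$, $p\in\mathbb N$ and $\eta>0$. Let $|\cdot|_{p,2}$ be the supremum of the Hilbert–Schmidt norms of all derivatives of order at most $p$. We use the same notation for vector-valued functions. All functions constructed below are smooth and satisfy the conjugation condition for symbols.

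*Completing a partial factor.* For a finite set $J$, let $P_J$ be the projection onto $H_J=\operatorname{span}\{\phi_k:k\in J\}$, and let $G_J$ be the compression of $G$ to $H_J$. The Schur complement $\Gamma_J=G-GG_J^{-1}P_JG$ vanishes on $H_J$ and is at least $m$ on $H_J^\perp$. The derivatives of $G_J^{-1}$ and of $\Gamma_J^{1/2}=(\Gamma_J+P_J)^{1/2}-P_J$ are therefore bounded in operator norm, uniformly in $J$.

Call a smooth symbol $w$ a *partial factor on $J$* if it maps into $H_J$, satisfies $ww^\dagger=G_J$, and vanishes on all but finitely many $e_j$. Choose a real operator $\Theta$ with $\Theta\Theta^\dagger=I$ that vanishes on those finitely many $e_j$, and put
$$\Phi[w]=C^{1/2}\big(GG_J^{-1}w+\Gamma_J^{1/2}\Theta\big). \tag{A.1}$$
Since $w\Theta^\dagger=0$, we have $\Phi[w]\in\mathfrak X_{\mathcal F}$. Also $P_J\Phi[w]=C^{1/2}w$.

*Step 1: truncation.* Let $J=\{1,\dots,n\}$, $Q=I-P_J$ and $w^0=C^{-1/2}P_J\Phi$. Both $Q$ and $\lambda_n^{1/2}C^{-1/2}P_J$ are contractions that tend strongly to zero as $n\to\infty$. The derivatives of $\Phi$ of order at most $p$ range in a compact subset of $S_2$. So we can fix $n$ with
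$$|Q\Phi|_{p,2}<\eta,\qquad\|QC^{1/2}\|_2<\eta,\qquad\lambda_n^{1/2}|w^0|_{p,2}<\eta .$$
Let $\Pi_N$ be the projection onto the span of $e_1,\dots,e_N$. For large $N$,
$$w=G_J^{1/2}(w^0\Pi_Nw^{0\dagger})^{-1/2}w^0\Pi_N$$
is a partial factor on $J$, and $|w-w^0|_{p,2}\to0$ as $N\to\infty$. Fix $N\ge l$ with
$$|C^{1/2}w-P_J\Phi|_{p,2}<\eta,\qquad\lambda_n^{1/2}|w|_{p,2}<\eta .$$

*Step 2: an approximate linear relation.* For $k>n$, put $b_k=P_JG\phi_k$ and
$$\rho_k^2=\langle G\phi_k,\phi_k\rangle-\langle G_J^{-1}b_k,b_k\rangle=\min_{x\in H_J}\langle G(\phi_k+x),\phi_k+x\rangle,$$
where the minimum is over the complex span. The derivatives of $C^{1/2}G$ range in a compact subset of $S_2$, and $\phi_k\to0$ weakly. Hence
$$|C^{1/2}G\phi_k|_{p,2}\to0,\qquad|b_k|_{p,2}\to0\qquad(k\to\infty). \tag{A.2}$$
The function $\rho_k\ge m^{1/2}$ is even in $\omega$, and it and its derivatives are bounded uniformly in $k$.

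By (4.1), the ratios of the three numbers $\rho_k^2(u_j,\omega)$ are at most $3/2$. So the $\rho_k(u_j,\omega)$ are the sides of a uniformly nondegenerate triangle. The law of cosines gives real unit vectors $z_0=e_{N+1}$, $z_1(\omega)$ and $z_2(\omega)$ in the span of $e_{N+1}$ and $e_{N+2}$ such that
$$\sum_{j=0}^2\rho_k(u_j,\omega)z_j(\omega)=0. \tag{A.3}$$
They are even in $\omega$, and their derivatives are bounded uniformly in $k$.

Choose smooth functions $\beta_j:[0,1]\to[0,\pi/2]$ with disjoint supports and $\beta_j(u_j)=\pi/2$. Define
$$y_k=\sum_j\sin\beta_j(u)\,e^{i(s+j)\omega}z_j(\omega)+\cos\Big(\sum_j\beta_j(u)\Big)e_{N+3},\qquad h_k=w^\dagger G_J^{-1}b_k+\rho_ky_k .$$
Then $\|y_k\|=1$ and $wy_k=0$. It follows that $wh_k=b_k$ and $\|h_k\|^2=\langle G\phi_k,\phi_k\rangle$. So $w+\phi_k\otimes h_k$ is a partial factor on $J'=J\cup\{k\}$. Moreover, $|h_k|_{p,2}$ is bounded in $k$.

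Put $\Phi_k=\Phi[w+\phi_k\otimes h_k]$. Then $P_J\Phi_k=C^{1/2}w$, and by (A.1),
$$Q\Phi_k=QC^{1/2}GG_{J'}^{-1}w+QC^{1/2}\Gamma_{J'}^{1/2}\Theta+\big(QC^{1/2}GG_{J'}^{-1}\phi_k\big)\otimes h_k .$$
The norms of the first two terms are at most $c\lambda_n^{1/2}|w|_{p,2}$ and $c\|QC^{1/2}\|_2$, where $c$ depends only on $G$ and $p$. The third term tends to zero by (A.2), because $G_{J'}^{-1}\phi_k=\rho_k^{-2}(\phi_k-G_J^{-1}b_k)$. Thus
$$\limsup_{k\to\infty}|\Phi_k-\Phi|_{p,2}\le c\eta .$$

*Step 3: a small rotation.* Put
$$\Omega_k(\omega)=\rho_k(u_0,\omega)^{-1}\big(v(\omega)\otimes e_{N+1}-e_{N+1}\otimes v(\omega)\big).$$
This operator is skew-adjoint. Since $l\le N$, it maps $\rho_k(u_0,\omega)e_{N+1}$ to $v(\omega)$. For $0<\kappa\le1$, let $\tilde\Phi=\Phi_k\exp(-\kappa\sin\beta_0(u)\,\Omega_k)$. Then $\tilde\Phi\in\mathfrak X_{\mathcal F}$, and $|\tilde\Phi-\Phi_k|_{p,2}=O(\kappa)$ uniformly in $k$.

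Take $x_0=x_1=x_2=\kappa^{-1}\lambda_k^{-1/2}\phi_k$. We have $\Phi_k^\dagger\phi_k=\lambda_k^{1/2}h_k$, so (A.3) gives
$$\begin{aligned}\sum_je^{-i(s+j)\omega}\tilde\Phi_{u_j,\omega}^\dagger x_j&=\kappa^{-1}\big(e^{\kappa\Omega_k}-I\big)\rho_k(u_0,\omega)e_{N+1}+O\big(\kappa^{-1}|b_k|_{p,2}\big)\\&=v+O(\kappa)+O\big(\kappa^{-1}|b_k|_{p,2}\big).\end{aligned}$$
The implied constants do not depend on $k$ or $\kappa$. Choose first $\kappa$ small and then $k$ large. Then $\tilde\Phi\in\mathcal O$ and $|\tilde\Phi-\Phi|_{p,2}\le(c+1)\eta$. ∎

### A.2. Proofs of Section 5

*Proof of the positive statements in Theorems 5.1 and 5.2.* We use the notation of Appendix B. Write $\delta=\delta_T$ and $t=\lfloor uT\rfloor$. In each of three cases we factor $\Phi=DW$, with $D$ positive and independent of $(u,\omega)$, in such a way that $\eta_T(W)\to0$.

(a) In Theorem 5.2(i), take $D=\delta I$. By (B.2), $\eta_T(W)\le c\max(r_T,T^{-1/2})/\delta\to0$.

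(b) In Theorem 5.2(ii) we may assume $\alpha>1$, since otherwise $r_T\ge T^{-1/2}$ and part (i) applies. Take $D=(C+\delta^2I)^{1/2}$. Then $|W|_0\le M^{1/2}$ by (N), and $|W|_\alpha\le c/\delta$. Fix $j$ and put $\Lambda=2^{-j}L$. By (B.2) at $\Lambda$ and (B.1) at the dyadic scales between $\Lambda$ and $L$,
$$|\nabla W^L|_0\le c\Lambda+c\Lambda^{1-\alpha}/\delta .$$
Hence $\eta_T(W)\le c2^{-j}+c2^{j(\alpha-1)}r_T/\delta$. Since $j$ is arbitrary, $\eta_T(W)\to0$.

(c) In Theorem 5.1 we may assume $\alpha<1$. Take $D=C^{1/2}$. Then $\eta_T(W)\le cr_T\to0$.

Fix $x\in H$ and put $v=e^{-it\omega}\Phi_{u,\omega}^\dagger x$. Let $\psi$ attain the infimum in (2.2) up to $1/T$. Comparison with the zero predictor shows that $\delta\|\psi\|\le c$. In case (a), the error in (A2) changes the predictor by at most
$$cT^{-1}\sum_s\|\psi_s\|\le cT^{-1/2}\|\psi\|\le cT^{-1/2}/\delta\to0 .$$
In the other cases the process is exact. So in all cases
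$$\langle\Sigma^\delta_{t,T}x,x\rangle^{1/2}\ge\|v-S_\Phi\psi\|-o(1),\qquad\|S_\Phi\psi\|\le c. \tag{A.4}$$

We claim that $\|D\psi\|\le c$. In case (a) this is already known. In cases (b) and (c), let $a$ run over the multiples of $L$ in $[0,T+L]$, and put $u_a=\min(a/T,1)$. Since $\Phi\Phi^\dagger\ge mC$ and $\sum_a\chi_a^2=1$ on $\{1,\dots,T\}$,
$$m\|C^{1/2}\psi\|^2\le\sum_a\|S_\Phi^{u_a}\chi_a\psi\|^2=\sum_a\|S_W^{u_a}\chi_aD\psi\|^2 .$$
Apply (B.4), note that its windows have bounded overlap, and then apply (B.6). This gives
$$m^{1/2}\|C^{1/2}\psi\|\le\|S_{W^L}D\psi\|+c\eta_T(W)\|D\psi\|\le\|S_\Phi\psi\|+c\eta_T(W)\|D\psi\| .$$
Since $\|D\psi\|\le\|C^{1/2}\psi\|+\delta\|\psi\|$ and $\eta_T(W)\to0$, the claim follows.

Now apply (B.4) and (B.5) to $D\psi$ with $a=t$. They give $\|\chi_tS_\Phi\psi-S_\Phi^u\chi_t\psi\|\to0$. Also $\|\chi_tv-v\|\to0$ by dominated convergence. Therefore
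$$\|v-S_\Phi\psi\|\ge\|\chi_t(v-S_\Phi\psi)\|\ge\|v-S_\Phi^u\chi_t\psi\|-o(1)\ge\langle\Sigma_ux,x\rangle^{1/2}-o(1).$$
The last step holds because $S_\Phi^u\chi_t\psi$ is a linear function of the $X_s^{(u)}$ with $s<t$. By (A.4) and Proposition 2.1, (K) holds. ∎

*Proof of necessity in Theorem 5.2.* Suppose that $\delta_{T_n}\le Br_{T_n}$ along a subsequence. We may assume $T_1\ge10^4$ and $T_{n+1}\ge T_n^4$. We construct an exact process satisfying (N) for which (K) fails at $u=1$.

For $T=T_n$, put $\ell_q=\lceil\sqrt{qT}\rceil$. Here $1\le q\le T/100$ if $\alpha<1$, and $1\le q\le\sqrt T$ if $\alpha\ge1$. In both cases $\sum_q\ell_q^{-2\alpha}\ge cr_T^2$ with $c>0$. With $\chi$ as in Appendix B, define
$$b_n(u,\omega)=\sum_q\ell_q^{-\alpha}\,\chi\big(10\,\ell_q(1-u-\ell_q/T)\big)\,e^{i\ell_q\omega}. \tag{A.5}$$
We have $\ell_{q+1}-\ell_q\ge0.3\sqrt{T/q}\ge0.3\,T/\ell_q$. So the summands have disjoint supports in $u$. They vanish at $u=1$. The derivatives of order $j$ of the $q$-th summand are $O(\ell_q^{j-\alpha})$, so the summands are uniformly bounded in $C^\alpha$. By disjointness, $|b_n|_\alpha\le c$.

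Let $\phi_0,\phi_1,\dots$ be an orthonormal basis and $\sigma_n=r_{T_n}$. Put
$$C_\varepsilon=\phi_0\otimes\phi_0+\sum_{n\ge1}\sigma_n^2\,\phi_n\otimes\phi_n,\qquad\mathcal A=I+\sum_{n\ge1}b_n\,\phi_n\otimes\phi_0 .$$

We check that $\mathcal A\in C^\alpha$. If $\alpha\ge1$, then $b_n$ is supported where $0.9\,T_n^{-1/2}\le1-u\le2T_n^{-1/4}$. These sets are disjoint, which gives the claim. If $\alpha<1$, the increment of $b_n$ over a distance $d$ is at most
$$c\min\big(T_n^{1-\alpha}d,\ d^\alpha,\ T_n^{-\alpha/2}\big).$$
Let $n_0$ be the first index with $T_{n_0}\ge1/d$. Use the three bounds for $n<n_0$, $n=n_0$ and $n>n_0$, respectively. The sum over $n$ is then at most $cd^\alpha$.

Next, $C_\varepsilon^{-1/2}\Phi=I+V$ with $V=\sum_n(b_n/\sigma_n)\,\phi_n\otimes\phi_0$ and $V^2=0$. We have $|b_n|/\sigma_n\le T_n^{-\alpha/2}/r_{T_n}\le1$. If $\alpha<1$, this bound is summable. If $\alpha\ge1$, at most one $b_n$ is nonzero at each point. So $I+V$ and its inverse $I-V$ are uniformly bounded, and (N) holds with $C=C_\varepsilon$.

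At $u=1$ the frozen process is white, so $\langle\Sigma_1\phi_0,\phi_0\rangle=1$. Write $\xi_r^n=\langle\xi_r,\phi_n\rangle$. For $T=T_n$,
$$\langle X_{T,T},\phi_0\rangle=\xi_T^0,\qquad\langle X_{T-\ell_q,T},\phi_n\rangle=\ell_q^{-\alpha}\xi_T^0+\sigma_n\xi^n_{T-\ell_q}.$$
Using only these observations gives
$$\langle\Sigma^{\delta_T}_{T,T}\phi_0,\phi_0\rangle\le\Big(1+\frac{\sum_q\ell_q^{-2\alpha}}{\sigma_n^2+\delta_T^2}\Big)^{-1}\le\Big(1+\frac{c}{1+B^2}\Big)^{-1}<1 .$$
This proves necessity in part (ii), and in part (i) for $\alpha\le1$.

For part (i) with $\alpha>1$, suppose that $\delta_{T_n}\le BT_n^{-1/2}$. Take $\mathcal A=I$ and $\sigma_n=T_n^{-1/2}$. Put
$$\mathcal A^{(T)}_{s,\omega}=I+T^{-1}e^{i(T-s)\omega}\,\phi_n\otimes\phi_0\quad\text{for }T=T_n,$$
and $\mathcal A^{(T)}=I$ for all other $T$. Then (A2) holds. For $T=T_n$, the past contains $T-1$ observations of $\xi_T^0/T$ with independent errors of variance at most $(1+B^2)/T$. The prediction error of $\xi_T^0$ again stays bounded away from $1$. ∎

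*Proof of the negative statement in Theorem 5.1.* Define $b_n$ by (A.5) with $\alpha=1/2$. On $\mathbb R^2$, take $C=C_\varepsilon=I$ and $W=\mathcal A=I+(\sum_nb_n)\,\phi_1\otimes\phi_0$. The estimates above show that $W\in C^{1/2}$ and $WW^\dagger\ge mI$, and $\Sigma_1=I$.

Let $T=T_n$. The variable $\langle X_{T-\ell_q,T},\phi_1\rangle$ equals $\ell_q^{-1/2}\xi_T^0+\xi^1_{T-\ell_q}$ plus contributions from the $b_{n'}$ with $n'\ne n$. Those with $n'<n$ involve only $\xi_r^0$ with $1\le r<T$. These variables are observed and can be subtracted. Those with $n'>n$ have total standard deviation at most $\sum_{n'>n}T_{n'}^{-1/4}\le2/T$.

Use the regression weights $\ell_q^{-1/2}/(1+\sum_{q'}\ell_{q'}^{-1})$. Their sum is $O(\sqrt T)$, so the contributions with $n'>n$ are negligible. Since $\sum_q\ell_q^{-1}\to1/5$, the prediction error of $\xi_T^0$ is at most $5/6+o(1)$. ∎

*Proof of Proposition 5.3.* Let $\vartheta$ be smooth and $2$-periodic, with $\vartheta=0$ on $[-1,-1/8]$ and $\vartheta=\pi/2$ on $[0,1/8]$. The first coordinate of the process is a standard Gaussian white noise $\zeta_t$. For each $n\ge1$ and $j\in\{0,\dots,15\}$, take two further independent standard white noises $\zeta'$ and $\zeta''$. With $\theta=\vartheta(2^nt/T-j/8)$, add the two coordinates
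$$\begin{aligned}Y_t^{n,j}&=n^{-1}2^{-n\alpha}\big(\cos\theta\;\zeta'_{t-2^n}+\sin\theta\;\zeta''_{t-2^n}+n^{-1}\zeta_{t+1}\big),\\ \tilde Y_t^{n,j}&=n^{-1}2^{-n\alpha}\big(-\sin\theta\;\zeta'_t+\cos\theta\;\zeta''_t\big).\end{aligned}$$
Let $\varepsilon_t$ consist of $\zeta_t$ and all the $n^{-1}\zeta'_t$ and $n^{-1}\zeta''_t$. Its covariance is trace-class. The symbol $\mathcal A$ is the sum of a smooth symbol of rank one and a block-diagonal symbol. The derivatives of order $a$ of the blocks with index $n$ are $O(2^{n(a-\alpha)})$. So $\mathcal A\in C^\alpha$.

In a frozen process the rotated noises are again independent standard white noises. Hence the spectrum does not depend on $u$. It satisfies (R) with $G=(I+e^{i\omega}V)(I+e^{i\omega}V)^\dagger$, where $V$ is a fixed operator of rank one with $V^2=0$. The frozen prediction error of $\zeta_t$ is $(1+16\sum_nn^{-2})^{-1}>0$.

Now let $4^n\le T<4^{n+1}$ and $s=\lfloor uT\rfloor-1$. For large $T$ we have $s>2^n$. Choose $j$ so that $2^ns/T-j/8\in[0,1/8]$ modulo $2$. Since $4^n/T\in(1/4,1]$, the angle $\theta$ equals $\pi/2$ at time $s$ and $0$ at time $s-2^n$. Therefore
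$$Y_s^{n,j}-\tilde Y_{s-2^n}^{n,j}=n^{-2}2^{-n\alpha}\zeta_{s+1}.$$
By (2.2), the prediction error of $\zeta_{s+1}$ is at most $2\delta_T^2n^44^{n\alpha}\le c\,\delta_T^2T^\alpha\log^4T$, which tends to zero. ∎

## Appendix B. Freezing a time-varying filter

The methods of this appendix, namely dyadic decomposition, almost orthogonality and quadratic partitions of unity, are standard for pseudodifferential operators (see Calderón and Vaillancourt, 1971; Stein, 1993). We give proofs because we need sharp bounds for operator-valued Hölder symbols.

Let $W$ be a symbol of class $C^\alpha$. Extend it to $u\in\mathbb R$ by higher-order reflection and a cutoff. This increases $|W|_0$ and $|W|_\alpha$ by at most a constant factor. Fix a radial Schwartz function $\varphi$ on $\mathbb R^2$ whose Fourier transform is real, equals $1$ near the origin and is supported in the unit disc. For $R\ge1$, let $W^R$ be the convolution of $W$ with $R^2\varphi(R\,\cdot)$. It is a trigonometric polynomial of degree at most $R$ in $\omega$. Taylor's formula and the vanishing moments of $\varphi$ give
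$$|W-W^R|_0+R^{-1}|\nabla(W^{2R}-W^R)|_0\le c|W|_\alpha R^{-\alpha}, \tag{B.1}$$
$$|\nabla W^R|_0\le c\min\big(R|W|_0,\ R^{1-\min(\alpha,1)}|W|_\alpha\big). \tag{B.2}$$

For $\psi=(\psi_s)$ supported in $\{1,\dots,T\}$, put $\|\psi\|^2=\sum_s\|\psi_s\|^2$ and
$$S_W\psi=\sum_se^{-is\omega}W_{s/T,\omega}^\dagger\psi_s,\qquad S_W^u\psi=W_{u,\omega}^\dagger\sum_se^{-is\omega}\psi_s .$$
Then $\|S_W^u\psi\|\le|W|_0\|\psi\|$. We identify a function $\sum_re^{-ir\omega}z_r$ with its coefficient sequence $(z_r)$.

**Lemma B.1.** *Let $V$ be a symbol that is continuously differentiable in $u$. If $\psi$ is supported where $|s/T-u|\le\tau$, then*
$$\|S_V\psi-S_V^u\psi\|\le2\tau\,|\partial_uV|_0\,\|\psi\|. \tag{B.3}$$
*Suppose in addition that $V$ has degree at most $R$ in $\omega$, that $|V|_0\le A$ and that $|\partial_uV|_0\le AR$. Then, for $\psi$ supported in an interval of $n$ integers,*
$$\|S_V\psi\|\le cA\big(1+R\min(R,n)/T\big)^{1/2}\|\psi\| .$$

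*Proof.* The difference in (B.3) equals
$$\int_u^{u+\tau}S^y_{\partial_uV}\big(\psi1_{\{s/T>y\}}\big)\,dy-\int_{u-\tau}^uS^y_{\partial_uV}\big(\psi1_{\{s/T<y\}}\big)\,dy,$$
which gives the first bound.

For the second, cut the interval into blocks of $\lceil T/R\rceil$ integers. By (B.3), $S_V$ has norm at most $3A$ on each block. There are at most $1+nR/T$ blocks. The image of a block is supported within distance $R$ of that block, so each index lies in the supports of at most $2+2R^2/T$ images. The Cauchy–Schwarz inequality completes the proof. ∎

Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}\chi(x-n)^2=1$. In particular, $\chi(0)=1$. Let $L=\lceil\sqrt T\rceil$, and let $\chi_a$ denote multiplication of a sequence indexed by $r$ by $\chi((r-a)/L)$. Put
$$\eta_T(W)=L^{-1}|\nabla W^L|_0+r_T|W|_\alpha .$$

**Lemma B.2.** *Let $\alpha>1/2$, $u\in[0,1]$, and let $a$ be an integer with $|a-uT|\le L$. Then*
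$$\|\chi_aS_{W^L}\psi-S_W^u\chi_a\psi\|\le c\,\eta_T(W)\,\big\|\psi1_{\{|s-a|\le2L\}}\big\|, \tag{B.4}$$
$$\|\chi_aS_{W-W^L}\psi\|\le c\,\eta_T(W)\,\|\psi\|. \tag{B.5}$$
*If $\alpha\ne1$, then also*
$$\|S_{W-W^L}\psi\|\le c\,\eta_T(W)\,\|\psi\|. \tag{B.6}$$

*Proof.* Since $W^L$ has degree at most $L$, the left side of (B.4) depends only on the $\psi_s$ with $|s-a|\le2L$. Assume that the other $\psi_s$ vanish and that $\|\psi\|=1$. We make three replacements.

- Replacing $S_{W^L}$ by $S^u_{W^L}$ costs at most $6(L/T)|\nabla W^L|_0$, by (B.3).
- Multiplying a sequence by $e^{iyr/L}$ translates its Fourier series by $y/L$. The commutator of this operation with $S^u_{W^L}$ has norm at most $|y|L^{-1}|\nabla W^L|_0$. By Fourier inversion for $\chi$, exchanging $\chi_a$ and $S^u_{W^L}$ therefore costs at most $cL^{-1}|\nabla W^L|_0$.
- Replacing $S^u_{W^L}$ by $S^u_W$ costs at most $c|W|_\alpha L^{-\alpha}\le c\,r_T|W|_\alpha$, by (B.1).

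This proves (B.4).

Next let $\ell\ge L$, and write $W-W^\ell=\sum_R(W^{2R}-W^R)$, where $R$ runs over $\ell,2\ell,4\ell,\dots$. For $\psi$ supported in an interval of $n$ integers, (B.1) and Lemma B.1 give
$$\|S_{W-W^\ell}\psi\|\le c|W|_\alpha\sum_RR^{-\alpha}\big(1+R\min(R,n)/T\big)^{1/2}\|\psi\|. \tag{B.7}$$
The series converges because $\alpha>1/2$. For $\ell=L$, $n=T$ and $\alpha\ne1$, its sum is at most $c(T^{-\alpha/2}+T^{1/2-\alpha})\le c\,r_T$. This proves (B.6), and hence (B.5) for $\alpha\ne1$.

Finally let $\alpha=1$. Split the indices into $I_0=\{|s-a|\le4L\}$ and $I_j=\{2^{j+1}L<|s-a|\le2^{j+2}L\}$ for $j\ge1$. Only $O(\log T)$ of these sets meet $\{1,\dots,T\}$. Put $\ell=2^jL$. The symbol $W^\ell-W^L$ has degree at most $\ell$ and vanishes if $j=0$, so $\chi_aS_{W^\ell-W^L}(\psi1_{I_j})=0$. Hence (B.7) with $n=8\ell+1$ gives
$$\|\chi_aS_{W-W^L}(\psi1_{I_j})\|\le\|S_{W-W^\ell}(\psi1_{I_j})\|\le c|W|_1T^{-1/2}\|\psi1_{I_j}\| .$$
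Summing over $j$ with the Cauchy–Schwarz inequality gives $c|W|_1(T^{-1}\log T)^{1/2}\|\psi\|$, which proves (B.5). ∎
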